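# Completable but Hard to Complete: Conditional Lower Bounds for Generic Matrices on Random Regular Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Király, Theran, Tomioka and Uno proposed to study low-rank matrix completion for generic matrices instead of incoherent ones. They suggested that random $2r$-regular masks might be completable and yet hard to complete. We prove a conditional form of this for every fixed rank $r\ge 2$. With high probability such an $n\times n$ mask determines a generic matrix uniquely. However, an algorithm for any single missing entry yields, with linear overhead, approximating circuits for a non-zero multiple of the resultant of quadrics in $\lfloor n^{1/16}\rfloor$ variables. This applies to algorithms with unit-cost real arithmetic and comparisons that are exact on a set of positive measure, or that achieve any non-trivial relative error on almost every matrix. Their running time therefore cannot be a polynomial in $n$ alone, unless the resultant has multiples of polynomial approximative complexity. For an explicit family of masks, we also show that polynomial-size constant-free circuits for exact completion would refute the Shub–Smale hypothesis on factorials.

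## 1. Introduction

### 1.1 Completability and Completion

A mask is *completable* if the entries it reveals determine a generic matrix of the given rank. *Completion* is the task of computing that matrix.

Most efficient completion methods with guarantees, from Candès and Recht [7] to the recent work of Hariri [11], assume incoherence. They thereby exclude a set of matrices of positive measure. Without any assumption the problem is intractable, as shown by Peeters [17] and Dobbins [8]; Hardt, Meka, Raghavendra and Weitz [10] prove hardness of relaxed versions. These reductions prescribe special values for the observed entries, so they do not concern generic matrices.

Király, Theran, Tomioka and Uno [15] quote the hardness result of Dobbins and adopt genericity as the assumption that should get around it. Their completion algorithm solves one minor at a time and needs fairly dense masks. At the opposite extreme they consider the random mask with $2r$ entries in each row and column, which reveals only $r^2$ more entries than there are degrees of freedom. They conjecture that it is finitely completable [15, Conjecture 2.6.8], and raise the possibility that it is hard to complete nonetheless [15, Section 2.6.4].

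**Question 1.1.1.** *Can a generic matrix be completed efficiently from a random $2r$-regular mask?*

A hardness proof faces two obstacles. It cannot choose the mask, which is random. Nor can it run the algorithm on entries of its choice, since the algorithm may fail on any null set. We overcome both by passing to a limit in which a small part of the random mask carries out a prescribed computation.

### 1.2 Results

For a complex polynomial $F$, let $L(F)$ be the least size of a division-free arithmetic circuit for $F$, with arbitrary constants. The *approximative complexity* $\underline L(F)$ is the least $s$ such that $F$ is a limit of polynomials with $L\le s$; see Bürgisser [6]. For $Z\subseteq\mathbb C^m$ put
$$\operatorname{rel}(Z)=\min\{\underline L(F)\;;\;F\ne0,\ F|_Z=0\}.$$
Let $\mathcal R_k$ be the set of systems of $k+1$ polynomials of degree at most two in $k$ variables that have a common zero, and put
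$$\rho(k)=\operatorname{rel}(\mathcal R_k).$$
Thus $\rho(k)$ is the cost of the cheapest non-zero multiple of the resultant. Macaulay's matrices give $\rho(k)\le 2^{O(k)}$.

An *algorithm with $T$ steps* is an algebraic computation tree of depth $T$ over $\mathbb R$. It uses $+,-,\times,\div$, real constants and sign tests, and it may depend arbitrarily on the mask. Measure-theoretic statements about $A=UV^\top$ refer to Lebesgue measure on the real factors. "With high probability" is abbreviated w.h.p.

**Theorem 1.2.1.** *Fix $r\ge2$. There is a constant $C$ such that, with $k=\lfloor n^{1/16}\rfloor$, a uniformly random $2r$-regular $n\times n$ mask has the following properties w.h.p.*

(i) *It is uniquely completable in rank $r$.*

(ii) *For every unobserved position $e$, let $Y_e$ be the set of observations of the complex matrices with $\operatorname{rk}A\le r$ and $A_e=0$. Then $\operatorname{rel}(Y_e)\ge\rho(k)-Cn$.*

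(iii) *Let $e$ be any unobserved position. Suppose an algorithm with $T$ steps, given the observed entries, either*

- (a) *computes $A_e$ exactly on a set of positive measure, or*
- (b) *estimates $A_e$ with error at most $\eta\|A\|_F$ for almost every $A$, for some $\eta<1$.*

*Then $T\ge\rho(k)/4-Cn$.*

In (b), the value $\eta=1$ is achieved by returning zero. In rank one, completion is easy by propagation along a spanning tree.

So the answer to Question 1.1.1 is negative in this model if $\rho$ is not polynomially bounded. Hypotheses of this type go back to Shub [20] and Shub and Smale [21]. Ours is unproved: it implies $\mathrm P_{\mathbb C}\neq\mathrm{NP}_{\mathbb C}$, and we do not know how to derive it from $\mathrm P\ne\mathrm{NP}$. It is, however, necessary for (ii) to be superpolynomial, because relations on *every* mask are bounded in terms of $\rho$ (Remark 2.1.3). Measured by their cheapest relations, random regular masks are therefore as hard as any masks, up to a polynomial change of size.

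If we may choose the mask, classical hypotheses suffice. A circuit is *constant-free* if its only constant is $1$.

**Theorem 1.2.2.** *Fix $r\ge2$. There are explicit uniquely completable masks $M_k$, with $3k+r$ rows and columns, with the following property. If a constant-free circuit with divisions, of size $s\ge k$, reconstructs a generic rank $r$ matrix from $M_k$, then some non-zero multiple of $\lfloor2^{k/3}\rfloor!$ can be computed from $1$ by $s^{O(1)}$ ring operations.*

Polynomial $s$ would contradict the hypothesis of [21] that factorials are ultimately hard. It would also give polynomial-size Boolean circuits for factoring unbalanced products of two primes (Remark 3.2.1).

Neither theorem excludes iterative methods whose running time depends on the accuracy or on the conditioning of the matrix. Nor do they exclude approximate methods that give up a set of matrices of positive measure. Indeed, the proof of (iii)(b) uses very spiky matrices, which genericity admits and incoherence forbids.

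The argument is organized as follows.

- In Section 2.1, we show that cheap relations survive passage to a transversal special fiber. The use of limits to bound all members of an ideal is in the spirit of Bürgisser [6] and Andrews and Forbes [1].

- In Sections 2.2 and 2.3, we determine the exact rank of the Jacobian of a random regular mask when some vectors are in special position. This is the main step. The closest result we know is that of Peled [18], who finds the generic bar-joint rigidity rank of random regular graphs up to $o(n)$. We combine a differentiated equilibrium equation, of the kind used in [9], with the entropy count of Bowen [4] and Backhausz and Szegedy [2]. Huang [12] used counting over finite fields for adjacency matrices.

- In Section 2.4, we deduce (i), which contains the first assertion of [15, Conjecture 2.6.8]. The passage from finite to unique completability adapts the vertex-redundancy argument of Tanigawa [22] and of Jackson, Jordán and Tanigawa [13].

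- In Section 2.5, we let a subgraph of the mask simulate a circuit, in the tradition of universality theorems for linkages [14], and prove (ii).

- In Section 3, we prove (iii) and Theorem 1.2.2. The latter combines Saxe's idea of encoding subset sums by two-fold ambiguities [19] with ideas of Lipton [16] and of [21].

## 2. Theory of Relations on Random Masks

We identify a mask with its bipartite graph $G$. A *configuration* $p$ assigns a vector $p_w$ in $r$-space to each vertex. We write $u_i$ for the vectors of rows and $v_j$ for those of columns. The observations are $\Omega_G(p)=(\langle u_i,v_j\rangle)_{ij\in E(G)}$, where the form is the standard bilinear one. The standard basis is $b_1,\dots,b_r$.

Let $J(p)$ be the Jacobian of $\Omega_G$. A *stress* is a vector $\omega$ with $\omega^\top J(p)=0$. Equivalently, $\sum_{w'}\omega_{ww'}p_{w'}=0$ at every vertex $w$. A *flex* is a vector $\dot p$ with $J(p)\dot p=0$. Equivalently,
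$$\dot A_{ij}:=\langle\dot u_i,v_j\rangle+\langle u_i,\dot v_j\rangle$$
vanishes on all edges. The flexes $\dot u_i=Mu_i$, $\dot v_j=-M^\top v_j$ are called *trivial*. Throughout, $d=2r$, and implied constants depend only on $r$.

### 2.1 The Cost of a Relation

We use two elementary facts.

**(R1)** Let $F_\nu\neq0$ be polynomials in a fixed set of variables with $\underline L(F_\nu)\le s$. Their degrees are bounded. After rescaling, a subsequence therefore converges to some $F_0\ne0$ with $\underline L(F_0)\le s+1$. If $F_\nu(z_\nu)=0$ and $z_\nu\to z$, then $F_0(z)=0$.

**(R2)** We have $\operatorname{rel}(Z\times Z')\ge\min(\operatorname{rel}Z,\operatorname{rel}Z')$. Indeed, let $F\ne 0$ vanish on $Z\times Z'$. Either $F(z,\cdot)\ne0$ for some $z\in Z$, or $F(\cdot,z')$ vanishes on $Z$ and is non-zero for generic $z'$.

**Lemma 2.1.1.** *Let $\varphi:\mathcal N\to\mathbb C^b$ be a holomorphic map on a complex manifold. Let $\psi:\mathbb C^m\to\mathbb C^b$ be a polynomial map with a circuit of size $t$. Let $Z$ be the set of $z$ for which some $p\in\mathcal N$ satisfies*
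$$\varphi(p)=\psi(z)\quad\text{and}\quad\operatorname{im}\mathrm d\varphi_p+\operatorname{im}\mathrm d\psi_z=\mathbb C^b .$$
*Then $\operatorname{rel}(Z)\le\operatorname{rel}(\varphi(\mathcal N))+t+b+1$.*

*Proof.* Let $F\ne0$ vanish on $\varphi(\mathcal N)$. Choose $w_\nu\to0$ such that $F_\nu(z)=F(\psi(z)+w_\nu)$ is not the zero polynomial, and let $F_0$ be given by (R1).

Take $z\in Z$ and a corresponding $p$. The map $\varphi-\psi$ is a submersion at $(p,z)$. Hence there are $(p_\nu,z_\nu)\to(p,z)$ with $\varphi(p_\nu)=\psi(z_\nu)+w_\nu$. Then $F_\nu(z_\nu)=0$, so $F_0(z)=0$. □

The set $\mathcal R_k$ is the image of the polynomial map
$$h_k:(x,f)\mapsto f-f(x),$$
where $x\in\mathbb C^k$ and $f$ is a system without constant terms. This map has a circuit of size $O(k^3)$, and it has one more output than it has inputs. It is the hardest map of its kind:

**Proposition 2.1.2.** *If $g:\mathbb C^a\to\mathbb C^{a+1}$ has a circuit of size $t$, and $k\ge a+t$, then $\operatorname{rel}(\operatorname{im}g)\le\rho(k)+O(k^3)$.*

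*Proof.* Introduce a variable and a quadratic equation for each gate. Pad to $k$ variables using equations $x_i=0$. Add $a+1$ equations saying that the output is $z$. This gives a system $\psi(z)$ of $k+1$ equations, solvable for $z\in\operatorname{im}g$.

At a solution $x$ of a system $f$, evaluation at $x$ identifies the cokernel of $\mathrm dh_k$ with $\mathbb C^{k+1}/\operatorname{im}\mathrm df_x$. The gate and padding equations have a triangular Jacobian of full rank, and $\mathrm d\psi$ supplies the output coordinates. Now apply Lemma 2.1.1. □

**Remark 2.1.3.** Suppose the entries of a mask, in any rank, are algebraically dependent. Choose a minimal dependent set of $a+1$ entries, and restrict $p$ to a generic affine subspace of dimension $a$. This does not change the Zariski closure of the set of values of these entries. Proposition 2.1.2 then gives a relation of cost $\rho(k)+O(k^3)$, with $k$ polynomial in the size of the mask. Since $2r$-regular masks are dependent, a polynomial bound on $\rho$ would bound $\operatorname{rel}(Y_e)$ polynomially.

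### 2.2 Random Regular Masks

We generate $G$ in the pairing model: each of the $2n$ vertices has $d$ numbered half-edges, and the row half-edges are matched uniformly with the column half-edges. The result is simple with probability bounded away from zero. So statements that hold w.h.p. carry over to the uniform model [3].

There is a constant $\delta>0$ such that the following standard properties hold w.h.p.

**(P1)** Every subgraph with $v\le\delta n$ vertices has at most $1.1v$ edges.

**(P2)** Every vertex set $S$ sends at least $\delta\min(|S|,2n-|S|)$ edges to its complement.

The first is the density principle [15, Proposition 2.6.3]. The second follows from the spectral gap [5].

Label the edges of $G$ by elements of a fixed finite set $\Sigma$. The *star* of a vertex is the $d$-tuple of labels on its edges. Let $\mu_R$, $\mu_C$ and $\mu$ be the empirical distributions of the row stars, the column stars and the edge labels. With $\mathsf H$ denoting entropy, put
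$$\Psi=\mathsf H(\mu_R)+\mathsf H(\mu_C)-d\,\mathsf H(\mu).$$

**Lemma 2.2.1.** *W.h.p., for all $(\mu_R,\mu_C)$ simultaneously, at most $e^{n\Psi+o(n)}$ labelings have these distributions.*

*Proof.* There are at most $e^{n\mathsf H(\mu_R)+n\mathsf H(\mu_C)}$ ways to assign stars to the vertices. The matching joins only equal labels with probability
$$\frac{\prod_{\sigma\in\Sigma}(dn\mu(\sigma))!}{(dn)!}\le(dn+1)^{|\Sigma|}e^{-dn\mathsf H(\mu)}.$$
There are polynomially many pairs $(\mu_R,\mu_C)$, so Markov's inequality and a union bound finish the proof. □

Call a subgraph $H\subseteq G$ *isolated* if the vertices within distance $4$ of $H$ span only the edges of $H$ and disjoint trees, each meeting $H$ in a single vertex. In particular, $H$ is then induced.

**Lemma 2.2.2.** *Let $H_0$ be a given graph on row and column nodes, with at most $n^{1/5}$ nodes, at least two edges, and all degrees between $1$ and $3$. Put $m=\lceil0.51\log_{d-1}n\rceil$. W.h.p., $G$ contains an isolated copy of the graph obtained by replacing each edge of $H_0$ by a path of length $2m+1$.*

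*Proof.* Identify the nodes with fixed vertices on the correct sides, called roots. Reserve a different half-edge for each end of each edge of $H_0$.

*The paths exist.* For one edge of $H_0$, explore breadth-first from its two half-edges to depth $m$. Whenever a half-edge is matched to a vertex seen before, discard both half-edges together with their potential descendants.

There are $O(n^{0.51})$ steps. So each of the $(d-1)^m$ potential half-edges at depth $m$ in either tree is lost with probability $O(n^{-0.49}\log n)$. With probability $1-O(n^{-0.48})$, at least half survive in both trees. The two surviving sets lie on opposite sides of $G$, and the probability that no two of them are matched is $\exp(-\Omega(n^{0.02}))$. A union bound gives a path for every edge of $H_0$.

*They do not interfere.* For a subgraph $K$ and a set $R$ of at most four roots, call $|E(K)|-|V(K)\setminus R|$ the *excess*. Twice the excess equals
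$$\sum_{w\in R}\deg_K w+\sum_{w\in V(K)\setminus R}(\deg_K w-2).\tag{1}$$
We claim that w.h.p. no $K$ with at most $4m+11$ edges has excess at least $3$.

A minimal such $K$ has excess $3$ and degrees at least $2$ outside $R$. By (1), it is a subdivision of one of boundedly many multigraphs, so it has one of $(\log n)^{O(1)}$ shapes. For each shape, the expected number of copies over all $R$ is
$$O\big(n^{4/5}(d-1)^{4m}n^{-3}\big)=O(n^{-0.16}).$$
This proves the claim.

Now let $K$ be the union of two of our paths, and $R$ their set of ends. The four reserved half-edges contribute $4$ to (1). So the excess is at least $2$, with equality only if the paths meet at most in common ends. Hence all the paths together form the required subdivision $H$.

Finally, suppose that the $4$-neighborhood of $H$ contained an edge outside $H$ and outside a breadth-first forest rooted in $H$. This edge and the forest paths from its ends, at most nine edges in all, would raise the excess of some two paths to $3$. □

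### 2.3 The Jacobian in Special Position

Deleting vertices from $G$ creates flexes. We show that a suitable choice of vectors concentrates all of these at prescribed vertices.

**Notations 2.3.1.** Let $X$ be a set of at most $\sqrt n$ vertices, let $\partial X$ be its set of outside neighbors, and let $D\subseteq\partial X$. Let $\Gamma$ be $G-X$, possibly with one further row–column edge $e$. The neighbors of $D$ in $\Gamma$ and the ends of $e$ are called *fixed*. All other vertices of $\Gamma$ are *free*. We assume:

- (a) $\partial X$ spans no edge, and each of its vertices has exactly one neighbor in $X$;
- (b) the vertices of $D$ have pairwise disjoint neighborhoods in $\Gamma$, and the ends of $e$ lie neither in these nor in $\partial X$;
- (c) every vertex of $\Gamma$ outside $D$ has at most one fixed neighbor.

The $d-1$ neighbors of each vertex of $D$ receive the vectors $(1,t,\dots,t^{r-2},0)$, for $t=1,\dots,d-1$. The two ends of $e$ receive $b_1$ and $b_2$.

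Moving a single vertex of $D$ in the direction $b_r$ changes no entry of $\Gamma$. We call the flexes spanned by these motions *local*.

**Proposition 2.3.2.** *W.h.p., $G$ has the following property. For all $X,D,\Gamma$ as above and generic complex values of the free vectors, the Jacobian of $\Gamma$ has rank at least*
$$\min\big(|E(\Gamma)|,\ r|V(\Gamma)|-r^2-|D|\big).$$

*Proof.* Let $q$ be a large prime depending only on $r$, and put $\lambda=\log q$. We assume (P1), (P2), and Lemma 2.2.1 for the two label sets used in Step 3. Suppose that the conclusion fails for such graphs with $n$ arbitrarily large.

*Step 1: a stress and a flex at every point over $\mathbb F_q$.* Regard the free coordinates as indeterminates $\xi$. The rank is also too small over $\mathbb F_q(\xi)$. So there is a non-zero stress $\omega$, and the flex space has dimension greater than $r^2+|D|$.

Fix $r$ rows that are adjacent to one column at distance more than $2$ from $X$. There is a non-zero flex $\dot p$ that is *normalized*: it vanishes on these $r$ rows, and its last coordinate vanishes at each vertex of $D$. We take $\omega$ and $\dot p$ to be polynomial in $\xi$.

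Differentiate $J\dot p=0$ with respect to a free coordinate and multiply by $\omega^\top$. This gives
$$\sum_{w'}\omega_{ww'}\,\dot p_{w'}=0\quad\text{at every free vertex }w.\tag{2}$$

Now let $p$ be any choice of the free vectors in $\mathbb F_q^r$. Expand $\omega$ and $\dot p$ around $p$, and in each take the coefficient of the lexicographically least monomial. The result is a non-zero stress and a non-zero normalized flex at $p$, over $\mathbb F_q$, which still satisfy (2). We denote them by $\omega$ and $\dot p$ again.

Call $p$ *admissible* if any $r$ neighbors of a vertex outside $D$ have independent vectors. By (c), we can choose the free vectors one at a time, each avoiding $O(1)$ proper subspaces. So the number of admissible $p$ is at least
$$(q^r-O(q^{r-1}))^{2n-o(n)}=\exp\big(n(d\lambda-O(1/q))\big).\tag{3}$$

*Step 2: at an admissible point, both are spread out.* Consider the subgraph of edges with $\omega\ne0$, and let $v$ be its number of vertices. Its degrees are at least $3$ outside $D$ and at least $2$ in $D$. By (a) and (b), at most $v/3$ of its vertices lie in $D$. So $v\ge5$, and it has at least $4v/3>1.1v+1$ edges. By (P1),
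$$\text{the support of }\omega\text{ has more than }\delta n\text{ vertices.}\tag{4}$$

Next we claim that there is $\gamma>0$, independent of $q$, such that
$$\dot A_{ij}\ne0\text{ for at least a fraction }\gamma\text{ of the row–column pairs in }\Gamma.\tag{5}$$
Suppose not. Each vertex outside $D$ has at most $r-1$ neighbors with vectors in a given hyperplane. Counting edges shows that a hyperplane contains fewer than half of the row vectors, and fewer than half of the column vectors.

Pick $r$ rows $I$ and $r$ columns $I'$ independently at random. With probability at least $4^{-r}$, both give bases. The probability that $\dot A\ne0$ on $I\times I'$ is at most $r^2\gamma$. Call a row bad if $\dot A$ does not vanish in it on $I'$, and a column bad if $\dot A$ does not vanish in it on $I$. The expected number of bad vertices is at most $2r\gamma n$. For small $\gamma$, there is thus a choice of bases with $\dot A=0$ on $I\times I'$ and at most $\delta n$ bad vertices.

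Subtract a trivial flex so that $\dot p$ vanishes on $I$. It then vanishes on all good columns, in particular on $I'$, and hence on all good rows. Subtract a local flex so that its last coordinates on $D$ vanish. Let $S$ be the support of the resulting flex, so $|S|\le\delta n$.

If $w\in S$, then $\dot p_w$ is orthogonal to the vectors of the neighbors of $w$ outside $S$. There are at most $r-1$ such neighbors, and at most $r-2$ if $w\in D$. Hence $G[S]$ has degrees at least $3$ outside the independent set $\partial X$, and at least $2$ in it. Such a graph has at least $6|S|/5$ edges, so $S$ is empty by (P1).

The original flex was therefore the sum of a trivial and a local flex. The normalization forces both to be zero. This contradiction proves (5).

*Step 3: an entropy inequality.* Extend $\omega$ by zero to the edges of $G$ that meet $X$, and give the vertices of $X$ arbitrary fixed vectors.

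Each edge of $G$ gets a *type* $\tau=(\alpha,\beta)$. If its weight $\omega$ is zero, then $\tau=(0,0)$. Otherwise $1/\alpha$ and $1/\beta$ are the numbers of edges of $G$ with non-zero weight at its row and at its column. In either case $\alpha,\beta\le1/2$.

We label the edge $ij$ by $(x,y,\omega,\tau)$ in two ways:
$$\text{coarse: }\ x=u_i,\ y=v_j;\qquad\text{fine: }\ x=(u_i,\dot u_i),\ y=(\dot v_j,v_j).$$
In both labelings, all but $o(n)$ row stars satisfy $\sum_t\omega_ty_t=0$, and all but $o(n)$ column stars satisfy $\sum_t\omega_tx_t=0$. For the fine labeling this uses (2). In the fine labeling, moreover, $\langle x,y\rangle=0$ on all but $o(n)$ edges.

Different admissible $p$ give different labelings. By the pigeonhole principle, a $1/n^{O_q(1)}$ fraction of them share the same fine distributions $(\mu_R,\mu_C)$, and hence the same coarse ones. Pass to a subsequence of $n$ along which these distributions converge. In the limit, the constraints above hold almost surely. By (3) and Lemma 2.2.1,
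$$\Psi\ge d\lambda-O(1/q)\quad\text{for both labelings.}\tag{6}$$
The number of $p$ with given empirical distributions of row and column vectors is at most $e^{n\mathsf H(u)+n\mathsf H(v)}$. So we also have
$$\mathsf H(u)+\mathsf H(v)\ge d\lambda-O(1/q).\tag{7}$$

Let $(x,y,\omega,\tau)$ have the limiting edge law. A subscript $\tau$ means conditioning on the value of $\tau$, and $\mathsf I$ is mutual information. We claim that, for both labelings,
$$\frac{\Psi}{d}\le\mathsf H(\tau)+\mathbb E_\tau\Big[\big(\tfrac1d-\beta\big)\mathsf H_\tau(x)+\big(\tfrac1d-\alpha\big)\mathsf H_\tau(y)-(1-\alpha-\beta)\,\mathsf I_\tau(x;y)+\lambda\mathbf 1_{\omega\ne0}\Big].\tag{8}$$

To see this, condition on the $d$ types in a row star. If $\omega_t\ne0$, then $y_t$ is determined by the rest of the star. The conditional entropy of the star is then at most
$$\mathsf H(x)+\lambda+\sum_{t'\ne t}\mathsf H(y_{t'},\omega_{t'}\mid x),$$
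with all terms conditioned on the types. Average this over the $t$ with $\omega_t\neq0$, which gives each such $t$ the weight $\alpha_t$. If all weights $\omega_t$ vanish, use subadditivity instead. Dropping the conditioning on the other types in each term, we get
$$\mathsf H(\mu_R)\le d\,\mathsf H(\tau)+d\,\mathbb E_\tau\big[\tfrac1d\mathsf H_\tau(x)+(1-\alpha)\mathsf H_\tau(y,\omega\mid x)+\alpha\lambda\big].$$
Add the same bound for columns, and subtract $d\,\mathsf H(\mu)=d\,\mathsf H(\tau)+d\,\mathbb E_\tau\mathsf H_\tau(x,y,\omega)$. The term $\mathsf H_\tau(x,y,\omega)$ then has the coefficient $1-\alpha-\beta\ge0$. Bounding it by
$$\mathsf H_\tau(x)+\mathsf H_\tau(y)-\mathsf I_\tau(x;y)+\lambda\mathbf 1_{\omega\ne0}$$
gives (8).

*Step 4: the stress has almost full support.* Call an edge *full* if $\tau=(1/d,1/d)$, and *partial* if it has non-zero weight but is not full. Let $\varepsilon$ be the probability of not being full, and $\theta$ that of being partial. We first show that
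$$\varepsilon=O(\theta).\tag{9}$$
Let $S$ be the vertex set of the support of $\omega$. Let $S'\subseteq S$ consist of the vertices that also meet an edge of weight zero. Each vertex of $S'$ meets a partial edge, and each edge leaving $S$ meets $S'$. By (4) and (P2), the complement of $S$ has $O(|S'|)$ vertices. Every edge that is not full meets $S'$ or this complement. This proves (9).

Apply (8) to the coarse labeling. The bracket is at most $\lambda$ for weight zero, because $\mathsf H_\tau(u),\mathsf H_\tau(v)\le r\lambda$. It is at most $\lambda$ for full edges too. For a partial edge, one of $\alpha,\beta$ is at least $1/(d-1)$, so the bracket is at most
$$\lambda-d^{-2}(r\lambda-\Delta_\tau),\qquad\text{where }\Delta_\tau=d\lambda-\mathsf H_\tau(u)-\mathsf H_\tau(v)\ge0.$$
By (7), $\mathbb E_\tau\Delta_\tau\le2\mathsf H(\tau)+O(1/q)$. Comparing with (6) and using (9), we obtain
$$\varepsilon\lambda=O(\mathsf H(\tau)+1/q).$$
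The number of types is bounded independently of $q$. Hence $\varepsilon\to0$ as $q\to\infty$. This gives $\mathsf H(\tau)\to0$, and the last display now yields $\varepsilon\lambda\to0$.

*Step 5: the flex is almost trivial.* Apply (8) to the fine labeling. The bracket is at most $2\lambda$ for every type. For full edges it equals $\lambda-(1-2/d)\mathsf I$, where $\mathsf I$ is the mutual information of $x$ and $y$ on full edges. So (6) gives
$$(1-\varepsilon)(1-2/d)\,\mathsf I\le\mathsf H(\tau)+\varepsilon\lambda+O(1/q).$$
Since $d\ge4$, it follows that $\mathsf I\to0$ as $q\to\infty$.

On an edge, $\langle x,y\rangle=0$ almost surely. Mutual information is the relative entropy of the joint law with respect to the product of its marginals. Hence independent samples from the two marginals on full edges are orthogonal with probability at least $e^{-\mathsf I}$.

Since $G$ is regular, the unconditioned marginals are the laws of the labels of a uniform row and a uniform column. So $\dot A_{ij}=0$ for a limiting fraction at least $(1-\varepsilon)^2e^{-\mathsf I}$ of all pairs. For large $q$ this contradicts (5). □

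### 2.4 Unique Completability

*Proof of Theorem 1.2.1 (i).* Apply Proposition 2.3.2 with $X$ a single row $i$, with $D=\emptyset$, and with no extra edge. The graph $G-i$ has $2rn-2r\ge r(2n-1)-r^2$ edges. So its generic Jacobian has rank $r(2n-1)-r^2$, and $G-i$ is finitely completable. Adding back the row $i$ shows that all generic flexes of $G$ are trivial.

Let the coordinates of $p$ be algebraically independent over $\mathbb Q$, and let $A=UV^\top$. Let $A'$ be any complex completion of rank at most $r$, and let $W$ and $W'$ be the row spaces of $A$ and $A'$.

Fix a row $i$, with set of observed columns $N(i)$. The observations in $G-i$ have the full transcendence degree $r(2n-1)-r^2$. Hence $A'$ with row $i$ deleted has rank exactly $r$, and is algebraic over these observations. Therefore $W'$ is defined over an algebraically closed field over which the coordinates of $u_i$ remain independent.

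The restriction $W'|_{N(i)}$ contains the vector $(\langle u_i,v_j\rangle)_{j\in N(i)}$. By this independence it contains all of $W|_{N(i)}$, and by dimension the two spaces are equal.

Thus, for $a\in W'$, there are vectors $m_i$ with $a_j=\langle m_i,v_j\rangle$ on all edges $ij$. Then
$$\dot v_j=a_jb_1,\qquad\dot u_i=-\langle u_i,b_1\rangle m_i$$
is a flex. It is trivial, so $a\in W$. Each row of $A'$ therefore lies in $W$ and agrees with the corresponding row of $A$ in at least $r$ places. Hence $A'=A$. □

### 2.5 Computing Inside a Random Mask

Let $H$ be a bipartite graph, and let $\Lambda=(\Lambda_w)$ assign to each vertex an affine subspace of $\mathbb C^r$, of dimension $a_w$. We assume $\deg_Hw\le r+a_w$. Let $g_\Lambda$ be the restriction of $\Omega_H$ to $\prod_w\Lambda_w$. The *surplus* is $|E(H)|-\sum_wa_w$.

**Proposition 2.5.1.** *Let $G$ have the property in Proposition 2.3.2. Let $H\subseteq G$ be isolated, with at most $\sqrt n$ vertices, and let $\Lambda$ have surplus at least $r^2+1$. Let $e$ be an unobserved position whose ends have distance more than $4$ from $H$. Then*
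$$\operatorname{rel}(\operatorname{im}g_\Lambda)\le\operatorname{rel}(Y_e)+O(n).$$

*Proof.* Put $X=V(H)$. For each $w\in X$, declare $r-a_w$ of its outside neighbors to be its *pins*. Let $D$ consist of the remaining vertices of $\partial X$, and let $\Gamma=G-X+e$. Isolation gives conditions (a)–(c) of Notations 2.3.1. Counting edges,
$$r|V(\Gamma)|-|E(\Gamma)|=r|X|-|E(H)|-1,\qquad|D|=r|X|-2|E(H)|+\sum_wa_w.$$
The difference of these two numbers is the surplus minus one, which is at least $r^2$. By Proposition 2.3.2, $\Gamma$ has no stress for generic free vectors.

Choose such vectors, and choose generic values for the edges from $X$ to the pins. These values confine each $p_w$, $w\in X$, to an affine subspace $\Lambda'_w$ of dimension $a_w$. The pins are distinct free vertices, so $\Lambda'$ can be taken arbitrarily close to $\Lambda$. By (R1), it suffices to prove the bound for such generic $\Lambda'$.

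Split $E(G)$ into $E(H)$, the set $E_1$ of edges from $X$ to $D$, and the rest $E_2$. We apply Lemma 2.1.1 with
$$\mathcal N=\{p\;;\;A_e=0,\text{ the vector at the row of }e\text{ is non-zero}\},\qquad\varphi=\Omega_G.$$
The map $\psi$ takes arbitrary values on $E(H)\cup E_1$ and appends the values on $E_2$ just chosen.

Pick $p_w\in\Lambda'_w$ with non-zero last coordinate for each $w\in X$. Replace $p_j$ by $p_j+t_jb_r$ for $j\in D$. None of these choices changes the values on $E_2$, and $A_e=\langle b_1,b_2\rangle=0$ throughout. The values on $E(H)$ are $g_{\Lambda'}((p_w))$. The values on $E_1$ depend bijectively and affinely on $(t_j)$.

For generic $(t_j)$, the graph $\Gamma$ still has no stress. A stress supported on $E_2\cup\{e\}$ vanishes on the pin edges, because the pins of each $w$ have independent vectors. It is therefore zero. This is the transversality required in Lemma 2.1.1.

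The lemma gives a non-zero polynomial of cost at most $\operatorname{rel}(Y_e)+O(n)$ that vanishes on a dense subset of $\operatorname{im}g_{\Lambda'}\times\mathbb C^{E_1}$. Fixing generic values on $E_1$ finishes the proof. □

It remains to choose $H$ and $\Lambda$ so that $g_\Lambda$ simulates a given circuit.

**Lemma 2.5.2.** *Let $h:\mathbb C^a\to\mathbb C^b$ be a polynomial map with non-constant coordinates that depends on each input. Suppose it has a circuit of size $t\ge a+b$. Then there is a bipartite graph $H_0$, with $O(t)$ nodes and degrees between $1$ and $3$, with the following property. If $H$ arises from $H_0$ by replacing the edges by paths of length $2m+1\ge5$, then some $\Lambda$ on $H$ has surplus $b-a$ and satisfies*
$$\operatorname{rel}(\operatorname{im}h)\le\operatorname{rel}(\operatorname{im}g_\Lambda)+O(|E(H)|).$$

*Proof.* By the identities
$$xy=\tfrac12\big((x+y)^2-x^2-y^2\big),\qquad x^2=\big(x^{-1}-(x+1)^{-1}\big)^{-1}-x,$$
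we can compute $h$ with $O(t)$ additions, inversions and affine maps $x\mapsto cx+c'$. Absorbing constant values into the affine maps and discarding unused steps, we may assume that every intermediate result is a non-constant rational function.

*The graph $H_0$.* We use three kinds of nodes:

- a *scalar node* has $\Lambda_w=\{xb_1+b_2\}$, so every affine function of $x$ is the restriction of a linear form;
- an *adder* has $\Lambda_w=\{x_1b_1+x_2b_2\}$;
- a *sink* has $\Lambda_w=\{b_1\}$.

Each edge will be directed, say from $w$ to $w'$, and will carry two non-zero linear forms $\ell,\ell'$. Its *signal* is $\ell(p_w)\ell'(p_{w'})$. All signals are required to be $1$, except on the edges that enter sinks.

The inputs and intermediate results are stored in scalar row nodes. A new scalar column node with coordinate $x'$ can join two row nodes through the equations
$$\ell\cdot x'=1,\qquad x'\cdot\ell'=1.$$
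This copies $\ell$ to $\ell'$. We use it to apply affine maps, to load the two coordinates of an adder, and to read off their sum. Binary trees of copies ensure that each scalar node has at most two outgoing edges. For inversion we use instead the equations
$$(x+1)x'=1,\qquad(1-x')(x''+1)=1,$$
which give $x''=1/x$. Finally, each output $x$ is joined to its own column sink by an edge with signal $x\cdot 1$.

The resulting graph is acyclic as a directed graph. Each edge with a prescribed signal determines one coordinate of its head, and each non-input coordinate is determined by exactly one such edge. So the surplus is $b-a$. The condition $\deg w\le r+a_w$ holds for all three kinds of nodes.

*The paths.* Replace an edge $ww'$ by a path with inner vertices $w_1,\dots,w_{2m}$, and let $\Lambda_{w_i}=\{x_ic_i\;;\;x_i\in\mathbb C\}$. Choose $c_1$ and $c_{2m}$ to represent $\ell$ and $\ell'$. Choose the other $c_i$ generically, so that $\langle c_i,c_{i+1}\rangle\ne0$.

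Prescribe the entry $1$ on the first edge of the path, and the entry $\langle c_i,c_{i+1}\rangle$ on $w_iw_{i+1}$. Then $x_1=1/\ell(p_w)$ and $x_ix_{i+1}=1$, so $x_{2m}=\ell(p_w)$. The entry on the last edge is therefore the signal. The surplus is unchanged.

Let $\psi(z)$ put $z$ on the $b$ edges that enter sinks, and the prescribed constants on all other edges. For a generic input $\xi$, the equation $g_\Lambda(p)=\psi(h(\xi))$ has a solution. At this solution, the prescribed entries have a triangular Jacobian with non-zero diagonal in the non-input coordinates. So Lemma 2.1.1 applies. □

*Proof of Theorem 1.2.1 (ii).* Let $h$ consist of $r^2+1$ copies of $h_k$ on disjoint variables. Its image is $\mathcal R_k^{\,r^2+1}$, and $b-a=r^2+1$. The graph $H_0$ of Lemma 2.5.2 has $O(k^3)=O(n^{3/16})$ nodes.

Apply Lemma 2.2.2 to three disjoint copies of $H_0$. We obtain three isolated subdivisions with disjoint $4$-neighborhoods. For any position $e$, one of them has distance more than $4$ from both ends of $e$. For that subdivision, (R2), Lemma 2.5.2 and Proposition 2.5.1 give
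$$\rho(k)\le\operatorname{rel}(\operatorname{im}h)\le\operatorname{rel}(\operatorname{im}g_\Lambda)+O(n)\le\operatorname{rel}(Y_e)+O(n).\qquad\square$$

## 3. Algorithms

### 3.1 Lower Bounds on Random Masks

Along a path of a computation tree with $T$ steps, every computed value is a quotient of two polynomials in the observed entries. Keeping track of numerators and denominators separately shows that both have $L\le4T$.

*Proof of Theorem 1.2.1 (iii).* (a) Some path is followed, with the correct output $P/Q$, on a set of positive measure. Such a set is Zariski dense. So $P=A_eQ$ on all matrices of rank at most $r$, and $Q$ does not vanish on all of them. Hence $P$ is a non-zero polynomial vanishing on $Y_e$, and (ii) applies.

(b) For $t>0$, let $A^t$ arise from $A$ by multiplying the row and the column of $e$ by $t$. Let $y^t$ be the corresponding rescaling of the observations $y$. Uniformly on bounded sets,
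$$A^t_e=t^2A_e,\qquad\|A^t\|_F=t^2|A_e|+O(t)\quad(t\to\infty).\tag{10}$$

Let $\mathcal F$ be the finite set of non-zero numerators and denominators that occur in the tree. For $F\in\mathcal F$, let $F^*(y)$ be the leading coefficient of $F(y^t)$ as a polynomial in $t$. Then $F^*\ne0$ and $\underline L(F^*)\le4T+O(1)$. By (ii), it suffices to show that some $F^*$ vanishes on $Y_e$.

Suppose that none does. Since $r\ge2$, the hypersurface $\{p\;;\;A_e=0\}$ is irreducible, and its real points are Zariski dense in it. So it has a smooth real point at which no $F^*\circ\Omega_G$ vanishes. Choose a closed ball $B$ around this point on which none of them vanishes.

For large $t$, each $F(\Omega_G(p)^t)$ has a constant non-zero sign for $p\in B$. On all these inputs the algorithm follows the same path, and its output has the same sign.

However, $B$ contains a closed ball on which $A_e>0$ and one on which $A_e<0$. By (10), for large $t$ we have $|A_e^t|>\eta\|A^t\|_F$ on both. A correct estimate must then be positive on the first and negative on the second. Both rescaled balls have positive measure, a contradiction. □

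### 3.2 Explicit Masks

On random masks we had to pass to a limit, which is why approximative complexity appears in Theorem 1.2.1. We now build masks on which no limit is needed.

*Proof of Theorem 1.2.2.* First let $r=2$. The mask $M_k$ has rows $1,2,a_t,a'_t,a''_t$ and columns $1,2,i_t,j_t,c_t$, for $t=1,\dots,k$. We put $c_0=1$. The observed positions are:

- the block $\{1,2\}\times\{1,2\}$;
- for each $t$, the positions $(1,i_t)$ and $(2,j_t)$, and the sets $\{a_t\}\times\{1,i_t,j_t\}$ and $\{a'_t\}\times\{2,i_t,j_t\}$;
- for each $t$, the position $(1,c_t)$ and the set $\{a''_t\}\times\{c_{t-1},i_t,c_t\}$;
- the position $f=(2,c_k)$.

These are $12k+5$ positions, one more than the dimension of the variety of matrices of rank at most two.

*The completions without $f$.* Normalize $u_1=b_1$ and $u_2=b_2$. The rows $1,2,a_t,a'_t$ and the columns $1,2,i_t,j_t$ form a $4\times4$ block in which a permutation pattern is missing. This mask is generically two-to-one [15, Example 2.3.12], so the second completion of the block is a rational function of the first, defined over $\mathbb Q$.

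Switching to the second completion replaces $v_{i_t}$ by $v_{i_t}+\delta_tb_2$. Here $\delta_t\neq0$, because $v_{i_t}$ determines $u_{a_t}$ and $u_{a'_t}$, and these determine $v_{j_t}$.

Parametrize the remaining columns, dominantly, by
$$v_{c_t}=\kappa_t\big(v_1+\nu_1v_{i_1}+\dots+\nu_tv_{i_t}\big).$$
The linear dependence among the columns $c_{t-1},i_t,c_t$ can be read off from the observed entries in the rows $1$ and $a''_t$. So this formula holds, with the same $\kappa$ and $\nu$, in every completion. Conversely, any choice of completions of the $k$ blocks extends uniquely by this formula.

Thus $M_k-f$ has exactly $2^k$ completions. Switching the blocks in a set $S$ changes the entry at $f$ by
$$\sum_{t\in S}z_t,\qquad\text{where }z_t=\kappa_k\nu_t\delta_t.$$
Generically these sums are distinct, so $M_k$ is uniquely completable. Also, the observations on $M_k-f$ are algebraically independent, by dimension.

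*From a circuit to subset sums.* Take a circuit as in the statement. From its output on the first two rows and columns, form
$$\widehat A=A_{*,\{1,2\}}\,A_{\{1,2\},\{1,2\}}^{-1}\,A_{\{1,2\},*}.$$
This is a rational function of arbitrary input data $y$, and it always has rank at most two. Generic data have no completion of rank two. So at some observed position, $y-\widehat A(y)$ is not identically zero. Its numerator is a non-zero integer polynomial that vanishes on all true observations.

Substitute the parametrization above, with $\nu_t=z_t/(\kappa_k\delta_t)$, and add a new variable $z_0$ to the entry at $f$. This substitution is dominant. Clearing denominators gives a non-zero integer polynomial $F$, in $z_0,\dots,z_k$ and the other parameters, with a constant-free division-free circuit of size $O(s)$. It vanishes on each hyperplane $z_0=\sum_{t\in S}z_t$, and so it is divisible over $\mathbb Z$ by each of these $2^k$ linear forms.

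*From subset sums to factorials.* We may assume that $k$ is large. Give all variables independent uniform values in $\{1,\dots,2^{Cs}\}$, with $C$ a large constant. Since $\deg F\le2^{O(s)}$, the value $W$ of $F$ is non-zero with probability at least $3/4$, by the Schwartz–Zippel lemma.

Let $\ell\le2^{k/3}$ be a prime. For $z$ uniform modulo $\ell$, the $2^k$ events $z_0\equiv\sum_{t\in S}z_t$ are pairwise independent, each with probability $1/\ell$. By Chebyshev's inequality, none occurs with probability at most $\ell/2^k$. Our distribution is within $(k+1)\ell/2^{Cs}$ of uniform modulo $\ell$. Summed over all $\ell$, these errors are less than $1/2$.

So some choice gives an integer $W\ne0$ that is divisible by every prime up to $2^{k/3}$. It can be computed by $O(s^2)$ ring operations. After $k$ squarings it becomes a multiple of $\lfloor2^{k/3}\rfloor!$.

*Higher rank.* For $r>2$, add $r-2$ fully observed rows and columns. A generic rank $r$ matrix has the form
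$$\begin{pmatrix}P&PQ\\RP&RPQ+A_0\end{pmatrix},$$
with $A_0$ generic of rank two. The observations are equivalent to $P,Q,R$ together with the observations of $A_0$ on the rank two mask. So the new mask is uniquely completable.

By the Schwartz–Zippel lemma, we can fix $P,Q,R$ at integer values with $O(s)$ bits so that no denominator of the circuit vanishes identically in $A_0$. This gives a constant-free circuit of size $s^{O(1)}$ for the case $r=2$. □

**Remark 3.2.1.** The integer $W$ has at most $2^{s^{O(1)}}$ prime factors. Let $\ell\le2^{k/3}$ be any prime, and let $\ell'$ be a random prime of a suitable bit length $s^{O(1)}$. With probability at least $1/2$ we have $\gcd(W,\ell\ell')=\ell$, and this can be found by evaluating $W$ modulo $\ell\ell'$. So polynomial-size completion circuits would factor such products with Boolean circuits of size polynomial in $k$.

## 4. Conclusion

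A random $2r$-regular mask determines every entry of a generic rank $r$ matrix. Yet each missing entry is, in the arithmetic model, at least as hard to obtain as a multiple of the resultant of a general quadratic system of polynomially related size. Under the stated hypothesis, genericity of the matrix and randomness of the mask together are enough for completability, but not for completion in time polynomial in the size of the mask.

Two questions remain open.

- **Denser masks.** Our reduction spends one copy of the hard map on each surplus entry. It therefore does not reach $d$-regular masks with $d>2r$, whose surplus is linear in $n$.

- **Exact circuits on random masks.** We do not know whether the limit in Lemma 2.1.1 can be avoided, so that the hypothesis on factorials would also cover random masks.

## References

[1] R. Andrews and M. A. Forbes. Ideals, determinants, and straightening: proving and using lower bounds for polynomial ideals. *STOC*, 2022.

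[2] Á. Backhausz and B. Szegedy. On large-girth regular graphs and random processes on trees. *Random Structures Algorithms* 53, 2018.

[3] B. Bollobás. *Random Graphs*, second edition. Cambridge University Press, 2001.

[4] L. Bowen. The ergodic theory of free group actions: entropy and the $f$-invariant. *Groups Geom. Dyn.* 4, 2010.

[5] G. Brito, I. Dumitriu and K. D. Harris. Spectral gap in random bipartite biregular graphs and applications. *Combin.Probab. Comput.* 31, 2022.

[6] P. Bürgisser. The complexity of factors of multivariate polynomials. *Found. Comput. Math.* 4, 2004.

[7] E. J. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.* 9, 2009.

[8] M. Dobbins. Realizability of polytopes as a low rank matrix completion problem. arXiv:1012.3905.

[9] S. J. Gortler, A. D. Healy and D. P. Thurston. Characterizing generic global rigidity. *Amer. J. Math.* 132, 2010.

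[10] M. Hardt, R. Meka, P. Raghavendra and B. Weitz. Computational limits for matrix completion. *COLT*, 2014.

[11] E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

[12] J. Huang. Invertibility of adjacency matrices for random $d$-regular graphs. *Duke Math. J.* 170, 2021.

[13] B. Jackson, T. Jordán and S. Tanigawa. Unique low rank completability of partially filled matrices. *J. Combin. Theory Ser. B* 121, 2016.

[14] M. Kapovich and J. J. Millson. Universality theorems for configuration spaces of planar linkages. *Topology* 41, 2002.

[15] F. J. Király, L. Theran, R. Tomioka and T. Uno. The algebraic combinatorial approach for low-rank matrix completion. Oberwolfach Preprint OWP 2013-05.

[16] R. J. Lipton. Straight-line complexity and integer factorization. *ANTS-I*, LNCS 877, 1994.

[17] R. Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica* 16, 1996.

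[18] Y. Peled. On the $d$-rigidity phase transition in random graphs. arXiv:2605.25711, 2026.

[19] J. B. Saxe. Embeddability of weighted graphs in $k$-space is strongly NP-hard. *17th Allerton Conference*, 1979.

[20] M. Shub. Some remarks on Bezout's theorem and complexity theory. In *From Topology to Computation: Proceedings of the Smalefest*, Springer, 1993.

[21] M. Shub and S. Smale. On the intractability of Hilbert's Nullstellensatz and an algebraic version of "NP ≠ P?". *Duke Math. J.* 81, 1995.

[22] S. Tanigawa. Sufficient conditions for the global rigidity of graphs. *J. Combin. Theory Ser. B* 113, 2015.
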